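# GradientDICE without Regularization: Sharp Learning-Rate Conditions and Faster Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which nonincreasing learning rates make linear GradientDICE (Zhang et al., 2020) converge. The original theorem requires independent features, a nonsingular system matrix or a ridge penalty, and $\sum_t\alpha_t^2<\infty$. We remove the first two requirements. When the estimating equations have a solution, for example when the density ratio is representable, we weaken the third to $\sum_t\alpha_t^3<\infty$. Both summability conditions are *necessary* for their classes of problems. For solvable equations, our argument also improves the $O(n^{-1/2})$ duality gap to $O(n^{-2/3}+K/n)$ in expectation, for $K$ features, with no projection and no smallest eigenvalue in the bound. The exponent $2/3$ is tight for the primal objective under a single constant learning rate. Slowing down the dual variables gives $O(1/n)$, however ill-conditioned the system matrix is.

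## 1. Introduction

Off-policy evaluation estimates the performance of a target policy from data that other policies generated. One approach learns the ratio between the target policy's state-action distribution and the sampling distribution. GradientDICE (Zhang et al., 2020) does so by stochastic descent-ascent, under both the discounted and the average reward criterion.

Its convergence theorem relies on the saddle point being unique. Off-policy data do not guarantee this, and enforcing it with a ridge penalty biases the limit. Work on the closely related gradient TD methods handles singular systems by constraining the iterates (Yu, 2017) or by regularizing the objective (Na & Lee, 2026). Finite sample results have a similar limitation. The fast ones depend on the conditioning of the system (Lakshminarayanan & Szepesvári, 2018), while those that avoid this dependence bound the duality gap by $O(n^{-1/2})$ (Zhang et al., 2020; Neu & Okolo, 2024).

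In this paper, we show that the unmodified algorithm converges for arbitrary features, and we find the exact summability conditions on its learning rates. We then give a finite sample analysis without projection, which Zhang et al. (2020) left open, and obtain faster rates. The main tool is a bound on the second-moment matrix of the iterates that separates noise the dynamics damp from noise that accumulates.

## 2. Background

Consider a finite MDP with reward $r$, discount $\gamma\in[0,1]$, and a target policy with state-action transition matrix $P_\pi$ and initial distribution $\mu_0$. Let $d_\gamma$ be the normalized discounted occupancy. For $\gamma=1$, the chain is assumed ergodic and $d_\gamma$ is its stationary distribution. In both cases $(I-\gamma P_\pi^\top)d_\gamma=(1-\gamma)\mu_0$, and the policy's performance is $\rho=d_\gamma^\top r$. The sampling distribution is $d_\mu>0$, with $D=\operatorname{diag}(d_\mu)$. The ratio $\tau_*=D^{-1}d_\gamma$ is approximated by $Xw$, where $X$ has rows $x(s,a)^\top$ and $K$ columns.

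At step $t$ we observe the features $x_t,x_t'$ of a pair drawn from $d_\mu$ and of its successor under $P_\pi$. We also observe the feature $x_{0,t}$ of an independent draw from $\mu_0$. Samples are i.i.d. across $t$ unless stated otherwise. Fix $\lambda>0$ and $\xi\ge0$, and let

$$
u_t=\begin{bmatrix}x_t-\gamma x_t'\\-\lambda\end{bmatrix},\quad B_t=u_tx_t^\top,\quad H_t=\begin{bmatrix}x_tx_t^\top&0\\0&\lambda\end{bmatrix},\quad b_t=\begin{bmatrix}(1-\gamma)x_{0,t}\\-\lambda\end{bmatrix},
$$

with means $B,H,b$. With dual variables $y=(\kappa,\eta)\in\mathbb R^K\times\mathbb R$, the updates are

$$
\begin{aligned}
y_{t+1}&=y_t+\theta\alpha_t(b_t-B_tw_t-H_ty_t),\\
w_{t+1}&=w_t+\alpha_t(B_t^\top y_t-\xi w_t).
\end{aligned}\tag{1}
$$

GradientDICE is the case $\theta=1$. We allow any fixed ratio $\theta\in(0,1]$, as is customary for gradient TD (Sutton et al., 2009). Write $d_t=(y_t,w_t)$. Throughout, $d_0$ is deterministic, and $\{\alpha_t\}$ is deterministic, positive and nonincreasing.

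Let $\|v\|_M^2=v^\top Mv$, and let $\dagger$ denote the pseudoinverse. Recursion (1) is descent-ascent on

$$L(w,y)=y^\top(b-Bw)-\tfrac12\|y\|_H^2+\tfrac\xi2\|w\|^2.$$

Since $d_\mu>0$, both $u_t$ and $b_t$ lie in the range of $H$. The primal objective is therefore

$$J(w)=\max_yL(w,y)=\tfrac12\|b-Bw\|_{H^\dagger}^2+\tfrac\xi2\|w\|^2 .$$

This nonnegative quadratic has a minimizer $w_*$, which forms a saddle point with $H^\dagger(b-Bw_*)$. We fix any saddle point $d_*=(y_*,w_*)$, with $y_*=(\kappa_*,\eta_*)$, and define the *residual*

$$\Delta=\|b-Bw_*\|_{H^\dagger}^2=\|y_*\|_H^2 .$$

It does not depend on the choice of $d_*$.

Let $A=X^\top(I-\gamma P_\pi^\top)DX$. The equation $Bw=b$ says that $Aw=(1-\gamma)X^\top\mu_0$ and $d_\mu^\top Xw=1$. For $\xi=0$, we have $\Delta=0$ exactly when this system is solvable. That holds if $\tau_*\in\operatorname{col}(X)$. It also holds, without realizability, if $\gamma<1$, $\mathbf 1\in\operatorname{col}(X)$ and $A$ is nonsingular, because the first equation then implies the second.

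For a horizon $n$, let $\Lambda=\sum_{t<n}\alpha_t$. A bar denotes the weighted average, as in $\bar w=\Lambda^{-1}\sum_{t<n}\alpha_tw_t$.

## 3. Problems with Singular Systems

### 3.1 Reliance on a Unique Saddle Point

Theorem 2 of Zhang et al. (2020) states that $d_t$ converges almost surely if $X$ has independent columns, $A$ is nonsingular or $\xi>0$, $\sum\alpha_t=\infty$, and $\sum\alpha_t^2<\infty$. Their additional moment assumption is automatic in a finite MDP.

Without these rank conditions, there can be a direction $v$ with $Bv=0$ but $Xv\ne0$. For $\xi=0$, the coordinate $v^\top w_t$ is then a martingale. Noise moves it, nothing pulls it back, and its size feeds into the noise of the other coordinates.

### 3.2 A Hard Example for GradientDICE

For $\delta\in[0,1/4]$, let $\mathcal M_\delta$ have one action, states $\{\pm\frac12,\pm4\}$, and $\gamma=\frac12$. Let $d_\mu=\mu_0$ give mass $\frac{10}{21}$ to each of $\pm\frac12$ and mass $\frac1{42}$ to each of $\pm4$. The successor $s'$ lies in $\{\pm4\}$, with $\mathbb E[s'\mid s]=3(1-\delta)\operatorname{sign}(s)$. Set $\lambda=\theta=1$ and $\xi=0$.

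**Proposition 1.** *On $\mathcal M_0$, from any initialization, $\sup_t\|d_t\|=\infty$ almost surely in each of these cases:*

1. *$x(s)=(1,s)$, for which $\Delta=0$, and $\sum\alpha_t^3=\infty$.*
2. *$x(s)=s$, for which $\Delta=1$, and $\sum\alpha_t^2=\infty$.*

For $\delta>0$ and $x(s)=(1,s)$, the rank conditions of Zhang et al. hold, but learning can be slow.

**Proposition 2.** *Let $x(s)=(1,s)$, $y_0=0$ and $w_0=(1,1)$. For every $n\ge8$ and every constant learning rate $\alpha\in(0,1]$, there is a $\delta\in(0,1/4]$ such that, on $\mathcal M_\delta$, $\min J=0$ and $\mathbb EJ(\bar w)\ge2^{-19}n^{-2/3}$.*

Both propositions are proved in Appendix B. The next section matches them.

## 4. GradientDICE with Arbitrary Features

With ratios taken entrywise, define

$$c_0=\max\frac{\mu_0}{d_\mu},\qquad c_1=\max\frac{P_\pi^\top d_\mu}{d_\mu},\qquad \chi=(1+\gamma\sqrt{c_1})^2+\lambda,$$

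$$\ell=\chi\max_{s,a}\|x(s,a)\|^2+\lambda+\xi,\qquad \sigma=(1-\gamma)\sqrt{c_0}+\sqrt\chi\,\|Xw_*\|_\infty+\|X\kappa_*\|_\infty .$$

These constants are always finite. They measure one-step coverage and the sizes of the features and the solution. Any upper bound on $\ell$ may be used in its place.

### 4.1 Convergence Analysis

**Theorem 1.** *Let $X$, $\gamma\in[0,1]$ and $\xi\ge0$ be arbitrary. Suppose $\sum\alpha_t=\infty$, and either*

- *$\sum\alpha_t^2<\infty$, or*
- *$\Delta=0$ and $\sum\alpha_t^3<\infty$.*

*Then $d_t$ converges almost surely and in mean square to a possibly random saddle point $d_\infty$ of $L$. Its mean $\mathbb Ed_\infty$ is the saddle point nearest to $d_0$.*

**Remark 1.** Together with Proposition 1, this characterizes the admissible learning rates with $\sum\alpha_t=\infty$. GradientDICE converges on every problem if and only if $\sum\alpha_t^2<\infty$. It converges on every problem with $\Delta=0$ if and only if $\sum\alpha_t^3<\infty$. For $\alpha_t=(t+1)^{-p}$, the range $p\in(\frac12,1]$ thus widens to $p\in(\frac13,1]$.

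The proof is in Appendix A. Informally, when $\Delta=0$ the dual variables fluctuate around zero with variance of order $\alpha_t$. The primal noise is proportional to $\alpha_t$ times the dual variables, so its variance is of order $\alpha_t^3$. The difficulty is that the dual noise in turn grows with $w_t$. Lemma 3 controls this feedback.

The square-summable case extends to dependent samples.

**Proposition 3.** *Suppose the samples form a finite irreducible Markov chain whose stationary law is the sampling law of Section 2. If $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, then $d_t$ converges almost surely to a saddle point, for arbitrary $X$, $\gamma$ and $\xi\ge0$.*

### 4.2 Consistency Analysis

Since we may now take $\xi=0$, the ridge bias disappears.

**Proposition 4.** *Let $\xi=0$.*

1. *Suppose $\tau_*\in\operatorname{col}(X)$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^3<\infty$. Then $Xw_t\to\tau_*$ almost surely from every initialization if and only if $\ker B=\ker X$.*
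2. *Suppose $r=(I-\gamma P_\pi)Xq+c\mathbf 1$ for some $q$ and $c$. Then every $w$ satisfies*
$$(r^\top DXw-\rho)^2\le2\big(\|Xq\|_D^2+c^2/\lambda\big)J(w).$$

*Proof.* (1) Take $Xw_*=\tau_*$. The minimizers of $J$ form the set $w_*+\ker B$, and $\ker X\subseteq\ker B$. If the kernels agree, Theorem 1 gives the claim. Otherwise start at $w_0=w_*+v$ with $Bv=0$ and $Xv\neq0$. Then $\mathbb EXw_\infty=\tau_*+Xv\ne\tau_*$.

(2) We have $r^\top DXw=q^\top Aw+c\,d_\mu^\top Xw$ and $\rho=(1-\gamma)\mu_0^\top Xq+c$. Their difference is $(q,-c/\lambda)^\top(Bw-b)$. Apply Cauchy–Schwarz. ∎

Part 2 is the usual error identity for weight learning (Uehara et al., 2020). It shows that a bound on $J$ controls the evaluation error when the value function is representable, even if the ratio is not identified.

### 4.3 Finite Sample Analysis

Let $W\ni w_*$ and $Y\ni y_*$ lie within distances $D_W$ of $w_*$ and $D_Y$ of $y_*$. We use the same optimization error as Zhang et al. (2020):

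$$\epsilon_{\rm opt}(w,y)=\sup_{y'\in Y}L(w,y')-\inf_{w'\in W}L(w',y).$$

The sets only define the error, and the algorithm does not use them. Let $\omega$ be the smallest positive eigenvalue of $H$, and define the scaled error

$$z_t=\big((y_t-y_*)/\sqrt\theta,\ w_t-w_*\big).$$

**Theorem 2.** *Suppose*

$$K\ell\alpha_0+\theta\ell^3\sum_{t<n}\alpha_t^3\le\frac1{64},\tag{2}$$

*and let $\Omega^2=\mathbb E\|z_0\|^2+\sigma^2/\ell+\ell\Delta\sum_{t<n}\alpha_t^2$. Then*

$$\mathbb E\,\epsilon_{\rm opt}(\bar w,\bar y)\le\frac{19\Omega^2+6\Omega(D_W+D_Y/\sqrt\theta)}{\Lambda},\tag{3}$$

$$\mathbb EJ(\bar w)-\min J\le\frac{19\Omega^2}{\Lambda}+\frac{16\Omega^2}{\theta\omega\Lambda^2}.\tag{4}$$

Let $\Omega_0>0$ satisfy $\Omega_0^2\ge\|d_0-d_*\|^2+\sigma^2/\ell$. Below, $\lesssim$ hides only absolute constants.

**Corollary 1.**

*(a) Let $\theta=1$ and $\alpha_t\equiv\min\big\{\frac1{128\ell\max(K,n^{1/3})},\frac{\Omega_0}{\sqrt{\ell\Delta n}}\big\}$, omitting the second entry if $\Delta=0$. Then*

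$$\mathbb E\,\epsilon_{\rm opt}(\bar w,\bar y)\lesssim(\Omega_0+D_W+D_Y)\Big[\ell\Omega_0\Big(\frac1{n^{2/3}}+\frac Kn\Big)+\sqrt{\frac{\ell\Delta}n}\Big].$$

*(b) Let $\Delta=0$, $y_0=y_*=0$, $m\ge K$ and $n\ge m^3$. With $\alpha_t\equiv1/(128\ell m)$ and $\theta=m^3/n$,*

$$\mathbb EJ(\bar w)\lesssim\frac{\ell\Omega_0^2}{n}\Big(m+\frac{\ell}{\omega m}\Big).$$

*In particular, $m=\max(K,\sqrt{\ell/\omega})$ gives $\mathbb EJ(\bar w)\lesssim\ell\Omega_0^2(K+\sqrt{\ell/\omega})/n$.*

*Proof.* In both cases the left side of (2) is at most $128^{-1}+128^{-3}$, and $\Omega^2\le2\Omega_0^2$. Substitute into (3) and (4), respectively. ∎

**Remark 2.** On the family of Proposition 2, the quantities $K,\ell,\sigma,\omega,\Omega_0$ do not depend on $\delta$. By (4), the learning rate in (a) gives $\mathbb EJ(\bar w)=O(n^{-2/3})$ uniformly in $\delta$. The best worst-case rate on this family with one constant learning rate $\alpha\le1$ is therefore $\Theta(n^{-2/3})$. Part (b) attains $O(1/n)$ on the same family. It does so by making the dual variables *slower* than the primal ones, which reverses the usual two-timescale order.

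**Remark 3.** Our bounds hold in expectation and involve $c_0$ and $c_1$. The $O(n^{-1/2})$ bound of Zhang et al. holds with high probability and does not involve these constants, but it requires projection onto sets known to contain the solution. Proposition 2 concerns GradientDICE and is not a lower bound for all estimators.

## 5. Related Work

**Singular systems.** Wang & Bertsekas (2013) study how simulation noise affects iterative methods for singular linear systems. Yu (2017) allows singular gradient TD problems, mainly with constrained iterates, and uses square-summable rates for almost sure convergence. Na & Lee (2026) obtain convergence to a regularized solution. Wang & Zhang (2024) analyze linear TD with dependent features, and Chen et al. (2025) bound errors modulo a subspace. Theorem 1 also controls the noisy component inside the kernel. For a Hurwitz mean matrix, Markovian samples are covered by Liu et al. (2025), and square summability is known to be unnecessary (Lauand & Meyn, 2024). We know of no earlier sharp cubic threshold for singular problems.

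**Rates.** Kobeissi & Berthier (2026) prove an eigenvalue-free $O(1/n)$ rate for on-policy TD(0). Lee & Orabona (2026) obtain robust and fast rates for unprojected TD(0). Neither treats an off-policy saddle-point recursion. Neu & Okolo (2024) obtain an $O(n^{-1/2})$ gap without projection by adding a stabilizing regularizer. Applied with unequal learning rates to the bilinear part of $L$, their bound also yields $J=O(1/(\omega n))$ when $\Delta=0$, compared with $O((K+\omega^{-1/2})/n)$ here. Amortila et al. (2026) avoid the smallest singular value of the system matrix with a batch estimator. Van der Laan & Kallus (2026) learn occupancy ratios by a different, fitted procedure.

**Techniques.** Lyapunov functions with a primal-dual cross term appear in Qu & Li (2019). Bounding an iterate covariance by a multiple of the learning rate comes from least-squares analysis (Bach & Moulines, 2013). The telescoping step for averages follows Polyak & Juditsky (1992). Proposition 3 combines two standard tools, the Poisson equation (Benveniste et al., 1990) and a quasi-Fejér argument (Combettes & Pesquet, 2015).

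## 6. Conclusion

GradientDICE converges without rank assumptions, regularization or projection. Square summability is the exact learning-rate condition in general, and cube summability is the exact condition for solvable problems. The same mechanism yields the $n^{-2/3}$ and $1/n$ rates. We leave open high-probability versions of these rates and the exact threshold under Markovian sampling.

## A. Proofs

We write $\mathbb E_t$ for expectation given the samples before step $t$. We use the following theorem of Robbins & Siegmund (1971). If nonnegative adapted sequences satisfy

$$\mathbb E_tU_{t+1}\le(1+a_t)U_t+a_t'-a_t''\quad\text{and}\quad\sum_t(a_t+a_t')<\infty\ \text{a.s.},$$

then almost surely $U_t$ has a finite limit and $\sum a_t''<\infty$.

### A.1 Three Lemmas

Define

$$G=\begin{bmatrix}-\theta H&-\sqrt\theta B\\\sqrt\theta B^\top&-\xi I\end{bmatrix},\quad N=\begin{bmatrix}\theta H&0\\0&0\end{bmatrix},\quad Q_\pm=I\pm\frac{\sqrt\theta}{8\ell}\begin{bmatrix}0&B\\B^\top&0\end{bmatrix}.$$

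Let $Q=Q_+$ and $F_t=I+\alpha_tG$. Then (1) reads

$$z_{t+1}=F_tz_t+\alpha_t(\sqrt\theta\,\nu_t,\ \zeta_t),$$

where

$$\nu_t=(b_t-b)-(B_t-B)w_t-(H_t-H)y_t,\qquad\zeta_t=(B_t-B)^\top y_t$$

are martingale differences. In these coordinates the saddle points form $\ker G$.

**Lemma 1.** *We have $\operatorname{tr}H\le\ell$, $BB^\top\preceq\ell H$, and*

$$\mathbb E_t\nu_t\nu_t^\top\preceq3(\sigma^2+\ell\|z_t\|^2)H,\qquad\mathbb E_t\|\zeta_t\|^2\le2\ell(\Delta+\|z_t\|_N^2).$$

*Proof.* The trace bound holds because $\chi\ge1$. Fix $y=(\kappa,\eta)$. The $L^2$ norms of $x_t^\top\kappa$, $x_t'^\top\kappa$ and $x_{0,t}^\top\kappa$ are at most $1$, $\sqrt{c_1}$ and $\sqrt{c_0}$ times $\|X\kappa\|_D$, respectively. By Minkowski and Cauchy–Schwarz,

$$\mathbb E(u_t^\top y)^2\le\big((1+\gamma\sqrt{c_1})\|X\kappa\|_D+\lambda|\eta|\big)^2\le\chi\|y\|_H^2.$$

Hence $\mathbb E\|B_t^\top y\|^2\le\ell\|y\|_H^2$. By Jensen's inequality, $BB^\top\preceq\ell H$. The bound on $\zeta_t$ also follows, since $\|y_t\|_H^2\le2\Delta+2\|z_t\|_N^2$.

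Conditionally on the past, $y^\top\nu_t$ is the centered sum of three terms:

$$(1-\gamma)x_{0,t}^\top\kappa-(x_t^\top w_*)u_t^\top y-(x_t^\top\kappa_*)x_t^\top\kappa,$$

$$-(u_t^\top y)\,x_t^\top(w_t-w_*),\qquad-(x_t^\top\kappa)\,x_t^\top(\kappa_t-\kappa_*).$$

Their second moments are at most $\|y\|_H^2$ times $\sigma^2$, $\ell\|w_t-w_*\|^2$ and $\ell\|y_t-y_*\|^2$, respectively. Since $\theta\le1$, the bound on $\nu_t$ follows. ∎

**Lemma 2.** *We have $\frac78I\preceq Q_\pm\preceq\frac98I$ and*

$$2z^\top QGz\le-\|z\|_N^2-\frac{\|Gz\|^2}{16\ell}.\tag{5}$$

*If $\alpha_t\le1/(18\ell)$, then*

$$F_t^\top QF_t\preceq Q-\alpha_tN,\qquad F_tQ_-F_t^\top\preceq Q_--\alpha_tN.\tag{6}$$

*Proof.* Write $z=(p,e)$, $\hat H=\theta H$, $\hat B=\sqrt\theta B$ and $h=\|z\|_N^2$. By Lemma 1, $\|\hat Hp\|^2\le\ell h$, $\|\hat B^\top p\|^2\le\ell h$ and $\|\hat B\|\le\ell$. The last of these gives the bounds on $Q_\pm$.

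Expanding, and then using Young's inequality and $\xi\le\ell$,

$$
\begin{aligned}
2z^\top QGz&=-2h-2\xi\|e\|^2+\frac{-2p^\top\hat H\hat Be-2\|\hat Be\|^2+2\|\hat B^\top p\|^2-2\xi p^\top\hat Be}{8\ell}\\
&\le-2h-2\xi\|e\|^2+\frac{4\ell h-\|\hat Be\|^2+\ell\xi\|e\|^2}{8\ell}.
\end{aligned}
$$

Also $\|Gz\|^2\le4\ell h+2\|\hat Be\|^2+2\ell\xi\|e\|^2$. Together these prove (5).

Since $\|Gz\|_Q^2\le\frac98\|Gz\|^2$, (5) gives the first inequality in (6). Conjugation by $\operatorname{diag}(I,-I)$ exchanges $F_t$ with $F_t^\top$, exchanges $Q_+$ with $Q_-$, and fixes $N$. This gives the second. ∎

**Lemma 3.** *Assume (2), allowing $z_0$ to be random, square integrable and independent of the subsequent samples. Then*

$$R^2:=\sigma^2+\ell\max_{t\le n}\mathbb E\|z_t\|^2\le8\ell\Omega^2,\qquad\sum_{t<n}\alpha_t^2\,\mathbb E\|\zeta_t\|^2\le4\Omega^2.$$

*Proof.* The number $R$ is finite because the coefficients in (1) are bounded. Condition (2) gives $\ell\alpha_t\le1/64$, so (6) applies.

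Let $S_t=\mathbb Ez_tz_t^\top$ and $Z_t=\operatorname{diag}(0,\mathbb E\zeta_t\zeta_t^\top)$. A positive semidefinite matrix with two diagonal blocks is at most twice its block-diagonal part. Lemma 1 therefore gives

$$S_{t+1}\preceq F_tS_tF_t^\top+6R^2\alpha_t^2N+2\alpha_t^2Z_t.$$

Define positive semidefinite matrices by $T_0=S_0$ and

$$T_{t+1}=F_tT_tF_t^\top+2\alpha_t^2Z_t+6R^2(\alpha_t-\alpha_{t+1})Q_-.$$

By induction,

$$S_t\preceq6R^2\alpha_tQ_-+T_t\qquad(t\le n).\tag{7}$$

In the inductive step, the second inequality in (6) contributes $-6R^2\alpha_t^2N$, which cancels the dual noise term exactly.

Put $v_t=\operatorname{tr}(QT_t)$ and $k_t=\operatorname{tr}(NT_t)\ge0$. The diagonal blocks of $Q_\pm$ are identities and the off-diagonal blocks have opposite signs. Hence

$$\operatorname{tr}(NQ_-)\le\theta\ell,\qquad\operatorname{tr}(QZ_t)=\mathbb E\|\zeta_t\|^2,\qquad\operatorname{tr}(QQ_-)\le2K+1\le3K.$$

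Lemma 1 and (7) give

$$\mathbb E\|\zeta_t\|^2\le2\ell(\Delta+6\theta\ell R^2\alpha_t+k_t).\tag{8}$$

Using the first inequality in (6), then (8) and $4\ell\alpha_t\le\frac12$,

$$v_{t+1}\le v_t-\tfrac12\alpha_tk_t+4\ell\Delta\alpha_t^2+24\theta\ell^2R^2\alpha_t^3+18KR^2(\alpha_t-\alpha_{t+1}).$$

By (7), $\frac78\mathbb E\|z_t\|^2\le v_t+18KR^2\alpha_t$. Summing the recursion and applying (2), we obtain for every $t\le n$

$$\tfrac78\mathbb E\|z_t\|^2+\tfrac12\sum_{i<t}\alpha_ik_i\le\tfrac98\mathbb E\|z_0\|^2+4\ell\Delta\sum_{i<n}\alpha_i^2+\frac{3R^2}{8\ell}.\tag{9}$$

Add $7\sigma^2/(8\ell)$ and maximize over $t$. This yields $\frac{7R^2}{8\ell}\le4\Omega^2+\frac{3R^2}{8\ell}$, so $R^2\le8\ell\Omega^2$.

Now (9) gives $\sum_{t<n}\alpha_tk_t\le14\Omega^2$. By (8) and (2),

$$\sum_{t<n}\alpha_t^2\mathbb E\|\zeta_t\|^2\le\Big(2+\frac{96}{64}+\frac{28}{64}\Big)\Omega^2\le4\Omega^2.\qquad∎$$

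### A.2 Proof of Theorem 1

In both cases $\sum\alpha_t^3<\infty$. After discarding finitely many initial steps, (2) holds for every $n$, and $\Omega$ is bounded in $n$. Lemma 3 gives $\sup_t\mathbb E\|z_t\|^2<\infty$.

*The kernel component.* If $Gz=0$, then $z^\top(G+G^\top)z=0$. Since $G+G^\top\preceq0$, it follows that $G^\top z=0$. Thus the orthogonal projector $\Pi$ onto $\ker G$ satisfies $\Pi G=G\Pi=0$. Consequently $\Pi z_t$ is an $L^2$-bounded martingale. It converges almost surely and in $L^2$, and its limit has mean $\Pi z_0$.

*The orthogonal component.* Let $z_t^\perp=z_t-\Pi z_t$ and $\beta_t=1+\|\Pi z_t\|$. Then $\sup_t\beta_t<\infty$ almost surely. Below, $c$ and $C$ are positive deterministic constants that may change between lines.

We can write $z_{t+1}^\perp=z_t^\perp+\alpha_tg_t$, where $\mathbb E_tg_t=Gz_t^\perp$ and $\|g_t\|_Q\le C(\|z_t^\perp\|_Q+\beta_t)$. As $G$ is injective on $(\ker G)^\perp$, (5) gives $(z_t^\perp)^\top QGz_t^\perp\le-c\|z_t^\perp\|_Q^2$.

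Every inner product norm satisfies

$$\|a+g\|^4\le\|a\|^4+4\|a\|^2\langle a,g\rangle+8\|a\|^2\|g\|^2+3\|g\|^4.$$

So for $U_t=\|z_t^\perp\|_Q^4$ and all large $t$,

$$
\begin{aligned}
\mathbb E_tU_{t+1}&\le(1-2c\alpha_t)U_t+C\alpha_t^2\beta_t^2\sqrt{U_t}+C\alpha_t^4\beta_t^4\\
&\le(1-c\alpha_t)U_t+C\alpha_t^3\beta_t^4,
\end{aligned}
$$

where the last step is Young's inequality. By Robbins–Siegmund, $U_t$ converges and $\sum\alpha_tU_t<\infty$. Since $\sum\alpha_t=\infty$, the limit is zero.

Expanding the square instead, and using the second-moment bound, gives

$$\mathbb E\|z_{t+1}^\perp\|_Q^2\le(1-c\alpha_t)\mathbb E\|z_t^\perp\|_Q^2+C\alpha_t^2.$$

Since $\alpha_t\to0$ and $\sum\alpha_t=\infty$, we also have $z_t^\perp\to0$ in $L^2$.

Finally, the saddle set is a product of a dual and a primal set. Projection onto it is therefore unaffected by the scaling of $y$, and $\Pi z_0$ corresponds to the saddle point nearest $d_0$. ∎

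### A.3 Proof of Proposition 3

Let $O_t$ be the sample at step $t$ and $\mathcal P$ its transition kernel. In this proof only, $\mathbb E_t$ also conditions on $O_t$. Write

$$z_{t+1}=z_t+\alpha_t\big(Gz_t+M(O_t,z_t)\big),$$

where $M$ is affine in $z$ and has stationary mean zero.

The function $\psi(o,z)=2z^\top QM(o,z)$ is a polynomial of degree at most two in $z$, and its coefficients have stationary mean zero. Solving the Poisson equation for each coefficient gives a polynomial $\hat\psi$ of degree at most two with $\hat\psi-\mathcal P\hat\psi=\psi$.

Let $U_t=1+\|z_t\|_Q^2+\alpha_t\hat\psi(O_t,z_t)$. For large $t$, $U_t\ge\frac12(1+\|z_t\|^2)$. Since $\|z_{t+1}-z_t\|\le C\alpha_t(1+\|z_t\|)$, (5) and the Poisson equation give

$$\mathbb E_tU_{t+1}\le\big(1+C(\alpha_t^2+\alpha_t-\alpha_{t+1})\big)U_t-\frac{\alpha_t\|Gz_t\|^2}{16\ell}.$$

By Robbins–Siegmund, almost surely $z_t$ is bounded, $\|z_t\|_Q$ converges, and $\liminf\|Gz_t\|=0$. So $z_t$ has a cluster point in $\ker G$.

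This argument applies with any saddle point as the origin. Thus, almost surely, $\|z_t-z\|_Q$ converges for every $z$ in a countable dense subset of $\ker G$, and hence for every $z\in\ker G$. Taking $z$ to be the cluster point proves convergence. ∎

### A.4 Proof of Theorem 2

Let $g_y=(y_n-y_0)/(\theta\Lambda)$ and $g_w=(w_n-w_0)/\Lambda-\bar\zeta$. Summing (1) gives

$$\nabla_yL(\bar w,\bar y)=g_y-\bar\nu,\qquad\nabla_wL(\bar w,\bar y)=-g_w.$$

As $L$ is quadratic in $y$ and convex in $w$, every $(w,y)$ satisfies

$$L(\bar w,y)-L(w,\bar y)\le(g_y-\bar\nu)^\top(y-\bar y)-\tfrac12\|y-\bar y\|_H^2+g_w^\top(w-\bar w).\tag{10}$$

Both $g_y$ and $\bar\nu$ lie in the range of $H$.

Put $g=(\sqrt\theta g_y,g_w)=(z_n-z_0)/\Lambda-(0,\bar\zeta)$. Lemmas 1 and 3, with orthogonality of martingale differences, give

$$\|\bar z\|_{L^2}\le3\Omega,\qquad\|z_n-z_0\|_{L^2}\le4\Omega,\qquad\|g\|_{L^2}\le\frac{6\Omega}\Lambda,$$

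$$\mathbb E\|\bar\nu\|_{H^\dagger}^2\le\frac{3(K+1)R^2\sum_{t<n}\alpha_t^2}{\Lambda^2}\le\frac{48K\ell\alpha_0\Omega^2}\Lambda\le\frac{\Omega^2}\Lambda.$$

Let $z$ be the scaled error of $(y,w)$. The right side of (10) is at most $g^\top(z-\bar z)+\frac12\|\bar\nu\|_{H^\dagger}^2$. On $Y\times W$ we have $\|z\|\le D_W+D_Y/\sqrt\theta$. Taking the supremum and then expectations proves (3).

For (4), set $w=w_*$ in (10) and maximize over all $y$. Since $L(w_*,\bar y)\le\min J$,

$$J(\bar w)-\min J\le\|g_y\|_{H^\dagger}^2+\|\bar\nu\|_{H^\dagger}^2+\|g\|\|\bar z\|.$$

The three expectations are at most $16\Omega^2/(\theta\omega\Lambda^2)$, $\Omega^2/\Lambda$ and $18\Omega^2/\Lambda$. ∎

## B. Details of the Hard Example

In $\mathcal M_\delta$, direct calculation gives

$$\mathbb Es=\mathbb Es'=0,\qquad\mathbb Es^2=1,\qquad\mathbb E|s|=\tfrac23,\qquad\mathbb E[s(s-s'/2)]=\delta.$$

Moreover, $V:=\operatorname{Var}(s'\mid s)=16-9(1-\delta)^2\ge7$. For $x(s)=(1,s)$,

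$$H=I,\qquad B=\begin{bmatrix}1/2&0\\0&\delta\\-1&0\end{bmatrix},\qquad b=B\begin{bmatrix}1\\0\end{bmatrix}.$$

So $\Delta=0$, and we can take $w_*=(1,0)$ and $y_*=0$.

Write $\kappa=(\kappa^{(1)},k)$ and $w=(w^{(1)},v)$, so that $J(w)\ge\delta^2v^2/2$. The increments of $k$ and $v$, divided by $\alpha_t$, are

$$\tfrac{s_0}2-(s-\tfrac{s'}2)(w^{(1)}+sv)-s(\kappa^{(1)}+sk)\quad\text{and}\quad s\big(\tfrac{\kappa^{(1)}}2+(s-\tfrac{s'}2)k-\eta\big).$$

Hence, with martingale differences $m_t^k$ and $m_t^v$,

$$\begin{bmatrix}k_{t+1}\\v_{t+1}\end{bmatrix}=\begin{bmatrix}1-\alpha_t&-\alpha_t\delta\\\alpha_t\delta&1\end{bmatrix}\begin{bmatrix}k_t\\v_t\end{bmatrix}+\alpha_t\begin{bmatrix}m_t^k\\m_t^v\end{bmatrix}.\tag{11}$$

The variables $s_0$ and $s(s'-\mathbb E[s'\mid s])$ are centered and orthogonal, with variances $1$ and $V$. Their conditional covariances with $(m_t^k,m_t^v)$ are $(\frac12,0)$ and $\frac V2(v_t,-k_t)$. By Bessel's inequality, for all real $p$ and $q$,

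$$\mathbb E_t(pm_t^k+qm_t^v)^2\ge p^2/4+(pv_t-qk_t)^2.\tag{12}$$

### B.1 Proof of Proposition 1

Fix an integer $M>\|d_0\|$, and let $T$ be the first time that $\|d_t\|>M$. The stopped process $d_{t\wedge T}$ is bounded by a deterministic constant. It suffices to show $\Pr(T=\infty)=0$. Summation by parts gives, for any sequence $f_t$,

$$\Big|\sum_{t<j}\alpha_t(f_{t+1}-f_t)\Big|\le2\alpha_0\max_{t\le j}|f_t|.\tag{13}$$

*Case 1.* Since $\delta=0$, $v_{t\wedge T}$ is a bounded martingale. By (12) with $(p,q)=(0,1)$, we get $\mathbb E\sum_{t<T}\alpha_t^2k_t^2<\infty$. By (11), and (12) with $(p,q)=(1,0)$,

$$\alpha_t\,\mathbb E_t(k_{t+1}^2-k_t^2)\ge-2\alpha_t^2k_t^2+\alpha_t^3/4.$$

Sum over $t<j\wedge T$, take expectations, apply (13), and let $j\to\infty$. This gives $\mathbb E\sum_{t<T}\alpha_t^3<\infty$. Since $\sum\alpha_t^3=\infty$, we conclude that $\Pr(T=\infty)=0$.

*Case 2.* Here $H=I$, $B=0$ and $b=(0,-1)$, so $\Delta=1$. The primal update is

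$$w_{t+1}-w_t=\alpha_ts\big((s-s'/2)\kappa_t-\eta_t\big).$$

It has conditional mean zero. By sign symmetry, its conditional covariance with $s$ is $-\alpha_t\eta_t$, so its conditional variance is at least $\alpha_t^2\eta_t^2$. As $w_{t\wedge T}$ is a bounded martingale, $\mathbb E\sum_{t<T}\alpha_t^2\eta_t^2<\infty$. Moreover,

$$-\alpha_t\,\mathbb E_t(\eta_{t+1}-\eta_t)=\alpha_t^2(1+\eta_t)\ge\tfrac12\alpha_t^2(1-\eta_t^2).$$

Summing as before gives $\mathbb E\sum_{t<T}\alpha_t^2<\infty$, so $\Pr(T=\infty)=0$. ∎

### B.2 Proof of Proposition 2

Choose $\delta^2=1/(16\max(1,\alpha n))$. The $i$-th power of the matrix in (11) has the form $\begin{bmatrix}g_i&-f_i\\f_i&h_i\end{bmatrix}$, where $f_0=0$, $g_0=h_0=1$, and

$$f_{i+1}=(1-\alpha)f_i+\alpha\delta h_i,\qquad h_{i+1}=h_i-\alpha\delta f_i,\qquad g_{i+1}=(1-\alpha)g_i-\alpha\delta f_i.$$

Since $\alpha\delta^2n\le1/16$, induction gives, for $i\le n$,

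$$0\le f_i\le\delta,\qquad\tfrac{15}{16}\le1-\alpha\delta^2i\le h_i\le1,\qquad g_i\ge(1-\alpha)^i-\delta^2.$$

*Small learning rates.* Suppose $\alpha\le n^{-1/3}$. Since $\mathbb E\bar v=\frac1n\sum_{i<n}h_i\ge\frac{15}{16}$, we have $\mathbb EJ(\bar w)\ge\delta^2/4\ge n^{-2/3}/64$.

*Large learning rates.* Suppose $\alpha>n^{-1/3}$, so that $\alpha n>4$. Unrolling (11),

$$\bar v-\mathbb E\bar v=\frac\alpha n\sum_{t=0}^{n-2}(p_tm_t^k+q_tm_t^v),\qquad p_t=\sum_{i=0}^{n-2-t}f_i,\quad q_t=\sum_{i=0}^{n-2-t}h_i.$$

Let $\varrho_t=p_t/q_t\in[0,2\delta]$. Orthogonality and (12) give

$$\operatorname{Var}(\bar v)\ge\frac{\alpha^2}{n^2}\sum_{t=0}^{n-2}q_t^2\,\mathbb E(k_t-\varrho_tv_t)^2.$$

Consider the integers $t\in[n/4,n/2]$. There are at least $n/8$ of them, and each satisfies $q_t\ge n/4$ and $t>1/\alpha$. For $0\le i\le1/(2\alpha)$, the covariance of $k_t-\varrho_tv_t$ with the initial-state sample $s_{0,t-1-i}$ is

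$$\frac\alpha2(g_i-\varrho_tf_i)\ge\frac\alpha2\Big(\frac12-3\delta^2\Big)\ge\frac\alpha8.$$

These samples are orthonormal, and there are at least $1/(2\alpha)$ of them. Bessel's inequality gives $\mathbb E(k_t-\varrho_tv_t)^2\ge\alpha/128$. Hence $\operatorname{Var}(\bar v)\ge2^{-14}\alpha^3n$, and

$$\mathbb EJ(\bar w)\ge\frac{\delta^2}2\operatorname{Var}(\bar v)\ge2^{-19}\alpha^2\ge2^{-19}n^{-2/3}.\qquad∎$$
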